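# Dating a change of long-range dependence below the wavelet scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an abrupt change of the Hurst exponent of a Gaussian series of length $N$ can be dated from wavelet coefficients at scales of order $a_N$. Suppose that the exponent jumps by $\Delta$ and that the two pieces are independent, with spectral densities comparable to power laws. Then, for most positions of the change, no $n$ linear measurements chosen in advance can date it with an error of smaller order than $(N/n)/(1+\Delta\log(N/n))$. For fixed $\Delta>0$ and $N^\varepsilon\le a_N\le N^{1-\varepsilon}$, this bound is attained by two consecutive octaves of Meyer coefficients, and also by the $N/a_N$ lowest Fourier coefficients, without knowledge of the parameters. The error, of order $a_N/(\Delta\log a_N)$, is smaller than the scale itself. For a fixed compactly supported wavelet of bounded variation, the optimal error has exact order $a_N$. The bound obtained by Bardet and Kammoun from such coefficients is at best of order $a_N^{1+4\Delta}$.

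**Résumé. Datation d'une rupture de longue mémoire en deçà de l'échelle d'ondelettes.** Considérons une série gaussienne formée de deux morceaux indépendants, de densités spectrales comparables à des lois de puissance, dont les exposants de Hurst diffèrent de $\Delta$. Pour la plupart des positions de la rupture, $n$ mesures linéaires fixées à l'avance laissent une erreur de datation d'ordre au moins $(N/n)/(1+\Delta\log(N/n))$. Pour $\Delta>0$ fixé et $N^\varepsilon\le a_N\le N^{1-\varepsilon}$, les ondelettes de Meyer atteignent cette borne. Pour une ondelette à support compact et à variation bornée, l'erreur optimale est d'ordre $a_N$.

## Version française abrégée

Lorsque toute la trajectoire est utilisée, un instant de rupture peut être estimé à $O_P(1)$ près, même en longue mémoire : voir [12] pour un changement de spectre et [3] pour un changement de loi marginale. Des tests de constance du paramètre de mémoire figurent dans [4] et [11], et des tests CUSUM sur les coefficients d'ondelettes à échelles fixes dans [9]. Des bornes minimax sont connues pour une rupture de covariance entre observations indépendantes [14] et pour un saut d'un signal déterministe observé après convolution [6]. La compression linéaire des coordonnées d'une série multivariée est étudiée dans [5].

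Bardet et Kammoun [1, 2] datent les ruptures de mémoire à partir des seuls coefficients d'ondelettes aux grandes échelles. Leur vitesse se dégrade quand le saut augmente, et ils indiquent, sans le démontrer, que la vitesse $N$ est hors de portée dans ce cadre. Nous ne connaissons aucune borne inférieure antérieure pour ce type de données.

Notre minoration vaut pour toute famille de mesures linéaires (Théorème 1.1). Le déplacement de la rupture y est contrôlé par les accroissements d'un log-déterminant monotone, dont on majore la variation totale. La borne est atteinte grâce à l'écart de variance entre les deux côtés de la rupture. En effet, une fonction à bande limitée peut décroître très brusquement si on lui permet d'être grande du côté où la variance est faible (Théorème 1.3). Les ondelettes à support compact engendrent localement un espace de dimension finie, ce qui interdit ce gain (Théorème 1.4).

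La section 2 applique ces résultats aux séries à longue mémoire et aux mouvements browniens fractionnaires par morceaux. Les démonstrations occupent la section 3.

## 1. Assumptions and main results

Put $\omega(\lambda)=|1-e^{i\lambda}|$, and normalize spectral densities by $\mathbb E\,Y_0Y_t=\frac1{2\pi}\int_{-\pi}^{\pi}e^{it\lambda}f(\lambda)\,d\lambda$. Fix $\delta\in(0,1/2]$ and $M\ge1$.

**Assumption S$(H)$:** $H\in[\delta,1-\delta]$, and $Y$ is a centered stationary Gaussian sequence whose spectral density satisfies $f\le M\omega^{1-2H}$ on $[-\pi,\pi]$ and $f\ge M^{-1}\omega^{1-2H}$ on $[-1/M,1/M]$. We write S$^+(H)$ if the second inequality holds on all of $[-\pi,\pi]$.

Let $0=k_0<k_1<\dots<k_{m+1}=N$, let $X^{(j)}$ satisfy S$(H_j)$, and define $X=(X_1,\dots,X_N)$ by
$$X_t=X^{(j)}_t\qquad\text{for }k_j<t\le k_{j+1}.$$
The upper bounds use the first of the next two assumptions, and the lower bounds use the second.

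**Assumption C:** $m$ and the $H_j$ are fixed, $\Delta_j:=|H_j-H_{j-1}|>0$, and $k_{j+1}-k_j\ge\eta N$ for some fixed $\eta>0$. The dependence between the pieces is arbitrary. The $k_j$ are otherwise arbitrary functions of $N$, so all limits are uniform in the positions.

**Assumption I:** $m=1$, and $X^{(0)},X^{(1)}$ are independent and satisfy S$^+(H_0)$, S$^+(H_1)$. Both spectral densities may be known.

When $m=1$, write $\Delta=|H_1-H_0|$, let $\mathbb P_k$ be the law with $k_1=k$, and set
$$p_N(\widehat k,h):=\frac1N\sum_{0<k<N}\mathbb P_k\big(|\widehat k-k|<h\big),\qquad \rho_{N,n}:=\frac{N/n}{1+\Delta\log(N/n)} .$$

**Theorem 1.1.** *Under Assumption I, there is $C=C(\delta,M)$ with the following property. For every $1\le n\le N$, every real $n\times N$ matrix $A$, every estimator $\widehat k$ that is a function of $AX$, and every $h\ge1$,*
$$p_N(\widehat k,h)\le C\,\big(h/\rho_{N,n}\big)^{\delta/3}.$$

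The order $\rho_{N,n}$ is the right one, even for a single measurement.

**Proposition 1.2.** *Let Assumption C hold with $m=1$ and known $H_0,H_1$, and let $1\le n\le N^{1-\varepsilon}$ for some $\varepsilon>0$. There are an $n\times N$ matrix $A$ and a function $\widehat k$ of $AX$ such that $\widehat k-k_1=O_P(\rho_{N,n})$.*

That matrix is designed for the purpose. We now turn to standard transforms. The analysed series $Z$ is either $X$ (the *stationary case*) or $Z_t=X_1+\dots+X_t$ (the *integrated case*). Fix a real function $\psi$ and positive integers $r_1<\dots<r_\ell$, and let $a=a_N$ be integers with
$$N^\varepsilon\le a\le N^{1-\varepsilon}\qquad\text{for some }\varepsilon>0. \tag{1}$$
With $e_Z(s,b)=s^{-1/2}\sum_{t=1}^N\psi\big(\frac{t-b}s\big)Z_t$, the contrast of [1] is a function of
$$\mathcal W_N=\big\{e_Z(r_ia,\,r_ia\,p):\ 1\le i\le\ell,\ 0\le p<[N/(r_ia)]\big\}.$$
Its Fourier counterpart is
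$$\mathcal F_N=\Big\{\sum_{t=1}^NZ_te^{-2\pi ijt/N}:\ 1\le j\le N/a\Big\}.$$
Both consist of $O(N/a)$ linear forms in $X$. Under Assumption I with $\Delta>0$, Theorem 1.1 therefore excludes errors of smaller order than $a/(\Delta\log a)$.

**Assumption BL:** $\psi$ is a Schwartz function, and there are an interval $\Omega=[\nu-\beta,\nu+\beta]\subset(0,\infty)$ with $\beta>0$ and real Schwartz functions $\tilde\psi_i$ such that
$$G(x)=\sum_{i=1}^\ell\sum_{p\in\mathbb Z}\Big(\int G(y)\,\tilde\psi_i(y/r_i-p)\,dy\Big)\,\psi(x/r_i-p) \tag{2}$$
for every real Schwartz function $G$ with spectrum in $\Omega\cup(-\Omega)$.

The orthonormal Meyer wavelet [13] satisfies BL as soon as two of the $r_i$ are $r$ and $2r$. Indeed, its spectrum lies in $\{2\pi/3\le|\xi|\le8\pi/3\}$, so for $\Omega=[2\pi/(3r),4\pi/(3r)]$ all the other octaves are orthogonal to $G$.

**Theorem 1.3.** *Let Assumption C and (1) hold. Suppose that one observes $\mathcal W_N$ under Assumption BL, or $\mathcal F_N$. There are estimators $\widehat m,\widehat k_j$, using neither $m$ nor $\eta$ nor the spectral densities, such that $\mathbb P(\widehat m=m)\to1$ and, for all $j$ and $K\ge1$,*
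$$\limsup_{N\to\infty}\ \mathbb P\Big(|\widehat k_j-k_j|>K\,\frac{a_N}{\Delta_j\log a_N}\Big)\le\frac{C}{\sqrt K}.$$
*The constant $C$ depends only on $\delta$, $M$ and, for $\mathcal W_N$, on $\Omega$.*

The constants in Theorems 1.1 and 1.3 do not depend on the jump, so the factor $1/\Delta$ is sharp as well. The wavelets of [1] have compact support, and this removes the logarithmic gain.

**Assumption CS:** $\psi\not\equiv0$ has compact support and bounded variation, and is either right-continuous or left-continuous.

**Theorem 1.4.** *Let Assumption CS and (1) hold, and consider estimators based on $\mathcal W_N$.*

*(i) Under Assumption C, there are estimators, using neither $m$ nor $\eta$ nor the spectral densities, and a constant $C=C(\psi,r_1)$ such that*
$$\mathbb P\big(\widehat m=m,\ \max_j|\widehat k_j-k_j|\le Ca_N\big)\to1 .$$

*(ii) Under Assumption I, $\ \lim_{x\downarrow0}\limsup_{N\to\infty}\sup_{\widehat k}\,p_N(\widehat k,xa_N)=0$.*

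**Remark 1.** For one change, Theorem 1.1 of [1] gives an error $o_P(h_N)$ only when $h_N/a_N^{1+4\Delta}\to\infty$. Theorem 1.4 replaces the exponent $1+4\Delta$ by $1$, and shows that no other use of the same coefficients does better. The loss for large jumps noted in [1] is thus not inherent in the data. With Meyer wavelets, a larger jump is easier to date. The bounded errors of [3, 12] are compatible with Theorem 1.1, since they use the whole sample ($n=N$).

**Remark 2.** In Theorem 1.1, S$^+$ cannot be weakened to S. Keep Assumption I, except that the spectral density of $X^{(0)}$ now vanishes outside $[-1,1]$. Observe only $Y=\sum_tw_tX_t$, where $w_t=(-1)^t\binom{N-1}{t-1}$. Since $|\widehat w|=\omega^{N-1}\le1$ on $[-1,1]$, the first sum in
$$Y=\sum_{t=1}^Nw_tX_t^{(0)}+\sum_{t>k}w_t\big(X^{(1)}_t-X^{(0)}_t\big)$$
has bounded variance. For $2N/3\le k<N$ and $t\ge k$ we have $|w_{t+1}|\le|w_t|/2$. Hence $\operatorname{Var}Y\asymp w_{k+1}^2$, the lower bound coming from independence and Lemma 3.1(c). So $\log|Y|=\log|w_{k+1}|+O_P(1)$, and one number determines $k$ in this range up to $O_P(1)$.

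**Remark 3.** Two devices in the proofs are borrowed. The telescoping of log-determinants along rank-one updates is used by Lai and Wei [10] for stochastic regression. The substitution $x\mapsto\sqrt{x^2-L^2/4}$ in an even band-limited function is the one behind the Kaiser window [8]. We do not identify sharp constants. For wavelets that satisfy neither BL nor CS, only the lower bound of Theorem 1.1 is proved.

## 2. Applications

Call a rate $v_N$ *attainable* if some estimator satisfies $v_N\max_j|\widehat k_j-k_j|/N\to0$ in probability under Assumption C, for every $\eta>0$. This is the convergence studied in [1], made uniform in the positions.

### 2.1. Piecewise long memory Gaussian processes

In [1] the pieces have spectral densities $|\lambda|^{-D_j}f_j^*(\lambda)$, with $D_j\in(0,1)$, $f_j^*(0)>0$ and $|f_j^*(\lambda)-f_j^*(0)|\le C_2\lambda^2$. For suitable $\delta$ and $M$ they satisfy S$((1+D_j)/2)$. They satisfy S$^+$ if $\inf f_j^*>0$, as do fractional Gaussian noises and invertible FARIMA processes.

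**Corollary 2.1.** *In this model, let consecutive $D_j$ be distinct and let $a_N=[N^{1/5+\kappa}]$, with $0<\kappa<4/5$. From $\mathcal W_N$,*

- *every $v_N=o(N^{4/5-\kappa})$ is attainable under CS;*
- *every $v_N=o(N^{4/5-\kappa}\log N)$ is attainable under BL.*

*If $m=1$, the pieces are independent and $\inf f_j^*>0$, then no other rate is attainable in either case, and no family of $O(N/a_N)$ linear measurements improves on the second case.*

The wavelets of [1, Corollary 2.1] satisfy CS. The rate given there is $N^{2/5-3\kappa}$, for $\kappa<2/15$.

### 2.2. Piecewise fractional Brownian motions

Let $Z$ be obtained by joining fractional Brownian motions continuously, with exponents $H_j\in(0,1)$ and arbitrary fixed variances. The increments of each piece have spectral density proportional to $\omega(\lambda)^2\sum_{p\in\mathbb Z}|\lambda+2\pi p|^{-1-2H_j}$. They satisfy S$^+(H_j)$, and we are in the integrated case.

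**Corollary 2.2.** *Let consecutive $H_j$ be distinct and let $a_N=[N^{1/3+\kappa}]$, with $0<\kappa<2/3$. From $\mathcal W_N$,*

- *every $v_N=o(N^{2/3-\kappa})$ is attainable under CS;*
- *every $v_N=o(N^{2/3-\kappa}\log N)$ is attainable under BL.*

*If $m=1$ and the two motions are independent, then no other rate is attainable in either case, and no family of $O(N/a_N)$ linear measurements improves on the second case.*

**Remark 4.** Corollary 2.2 of [1] requires $A=\max H_j-\min H_j<1/2$ and gives the rate $N^{\frac23(1-2A)-\kappa(2+4A)}$. There, each motion restarts from $0$. Theorem 1.4(i) also holds with that convention, because its proof only uses increments within a piece. Our other statements concern the continuous junction.

## 3. Proofs

Intervals of time are understood as sets of integers. The constants $c,C>0$ depend only on $\delta$, $M$ and the fixed transform, unless stated otherwise. We write $\operatorname{sd}$ for the standard deviation.

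### 3.1. Preliminary lemmas

For $w\in\ell^2(\mathbb Z)$ and an interval $I$, put $\widehat w(\lambda)=\sum_t w_te^{it\lambda}$ and
$$\|w\|_H^2=\frac1{2\pi}\int_{-\pi}^\pi|\widehat w|^2\omega^{1-2H},\qquad |w|_I=\sup_I|w_t|+\sum_{t,\,t+1\in I}|w_{t+1}-w_t| .$$

**Lemma 3.1.** *Let $\delta\le H\le H'\le1-\delta$ and let $I$ be a finite interval.*

*(a) $\|w1_I\|_H\le C\|w\|_H$ and $\|w\|_H\le2\|w\|_{H'}$.*

*(b) $\|w1_I\|_H\le C|I|^H|w|_I$.*

*(c) $|\sum_Iw_t|\le C|I|^{1-H}\|w\|_H$.*

*(d) If $Y$ satisfies S$(H)$ and $w$ has finite support, then*
$$c\|w\|_H^2-C|w|_{\mathbb Z}^2\le\operatorname{Var}\sum_t w_tY_t\le M\|w\|_H^2 .$$

*Proof.* The projection on the nonnegative Fourier coefficients is bounded on $L^2(v)$ for every $A_2$ weight $v$, with a bound depending only on the $A_2$ constant [7]. The weights $\omega^\gamma$ with $|\gamma|\le1-2\delta$ are uniformly $A_2$. This gives the first part of (a). The second follows from $\omega\le2$.

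Since $|\widehat{1_I}|\le\min(|I|,2/\omega)$, we have $\|1_I\|_H\le C|I|^H$. Summation by parts gives (b). The Cauchy–Schwarz inequality gives $|\sum_Iw_t|\le\|w\|_H\|1_I\|_{1-H}$, hence (c). For (d), use $|\widehat w|\le|w|_{\mathbb Z}/\omega$ on $\{|\lambda|>1/M\}$. ∎

From now on $V$ is an $n$-dimensional space of real sequences supported in $[1,N]$. Determinants of quadratic forms are taken in a fixed basis of $V$.

**Lemma 3.2.** *Let $\Gamma_H$ be the form $\|\cdot\|_H^2$ on $V$. For $H\in[\delta,1-\delta]$,*
$$\frac{d}{dH}\log\det\Gamma_H\le2n\log(N/n)+Cn .$$

*Proof.* Let $(e_i)$ be a $\Gamma_H$-orthonormal basis. Put $\gamma=2H-1$ and $\Lambda=\omega^{-\gamma}\sum_i|\widehat e_i|^2$. Then $\int\Lambda=2\pi n$, and the derivative equals $\frac1\pi\int\Lambda\log(1/\omega)$.

Let $D=\widehat{1_{[1,N]}}$. Every complex combination $w$ of the $e_i$ satisfies $\widehat w(\lambda)=\frac1{2\pi}\int\widehat w(\mu)D(\lambda-\mu)\,d\mu$. Taking the supremum over $\|w\|_H=1$ gives
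$$\sum_i|\widehat e_i(\lambda)|^2\le\frac1{2\pi}\int|D(\lambda-\mu)|^2\omega(\mu)^\gamma\,d\mu\le CN\varrho^\gamma,\qquad\varrho:=\omega(\lambda)+\frac1N .$$
To check the last inequality, distinguish two cases.

- If $\gamma\ge0$, use $\omega(\mu)^\gamma\le\omega(\lambda)^\gamma+\omega(\lambda-\mu)^\gamma$ and $\|1_{[1,N]}\|^2_{1-H}\le CN^{1-\gamma}$.
- If $\gamma<0$, the set $\{\omega(\mu)\ge\varrho/4\}$ contributes at most $CN\varrho^\gamma$. On its complement $|D(\lambda-\mu)|\le8/\varrho$, so the complement contributes at most $C\varrho^{\gamma-1}\le CN\varrho^\gamma$.

Put $\theta=n/N\ge1/N$. On $\{\omega<\theta\}$ we obtain $\Lambda\le CN(2\theta/\omega)^{1-2\delta}$. Therefore
$$\frac1\pi\int\Lambda\log\frac1\omega\le2n\log\frac1\theta+CN\int_{\omega<\theta}\Big(\frac\theta\omega\Big)^{1-2\delta}\log\frac\theta\omega\le2n\log\frac Nn+Cn.\qquad∎$$

For quadratic forms $q\ge0$ and $R>0$ on $V$, let $\operatorname{tr}(q/R)$ be the sum of the values of $q$ on an $R$-orthonormal basis. It increases with $q$ and decreases with $R$.

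Under Assumption I, let $P_k$ be the law of $(\sum_tw_tX_t)_{w\in V}$ under $\mathbb P_k$, with $P_k=P_N$ for $k>N$. The variance of $\sum_tw_tX_t$ satisfies
$$\sigma_k^2(w)\ge M^{-1}\big(\|w1_{\le k}\|_{H_0}^2+\|w1_{>k}\|_{H_1}^2\big). \tag{3}$$
Put $q_{k,g}(w)=\|w1_{(k,k+g]}\|_{H_1}^2$, and let $d_{TV}$ be the total variation distance.

**Lemma 3.3.** *Under Assumption I with $H_0\le H_1$,*
$$d_{TV}(P_k,P_{k+g})^2\le C\operatorname{tr}(q_{k,g}/\sigma_k^2). \tag{4}$$
*Moreover, for every estimator based on these data and all integers $h,J\ge1$,*
$$p_N(\widehat k,h)\le\frac{2Jh}N+\frac1J+\frac1N\sum_{0<k<N}\ \max_{0\le g\le2Jh}d_{TV}(P_k,P_{k+g}). \tag{5}$$

*Proof.* Choose a basis $(e_i)$ that is orthonormal for $\sigma_k^2$ and orthogonal for $\sigma_{k+g}^2$, and put $s_i=\sigma_{k+g}(e_i)$. Build both samples from the same $X^{(0)},X^{(1)}$. They differ only on $(k,k+g]$, so $(1-s_i)^2\le5M\,q_{k,g}(e_i)$. The squared Hellinger affinity of the two laws is $\prod_i2s_i/(1+s_i^2)$. Hence
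$$d_{TV}^2\le1-\prod_i\Big(1-\frac{(1-s_i)^2}{1+s_i^2}\Big)\le\sum_i(1-s_i)^2,$$
which proves (4).

Let $\zeta_k=P_k(|\widehat k-k|<h)$. The events $\{|\widehat k-k-2hi|<h\}$, $0\le i<J$, are disjoint. Thus
$$\sum_{i<J}\zeta_{k+2hi}\le1+J\max_{g\le2Jh}d_{TV}(P_k,P_{k+g}).$$
Sum over $0<k<N$. Each $\zeta_{k'}$ with $2Jh\le k'<N$ appears $J$ times on the left, and (5) follows. ∎

### 3.2. Proof of Theorem 1.1

By reversing time we may assume $H_0\le H_1$. Let $V$ be an $n$-dimensional space containing the rows of $A$. The forms $\sigma_k^2$ need not be monotone in $k$, so we first bound them below by forms that are.

*Step 1: a monotone family.* Put $d=H_1-1/2$, and write $(1-z)^{-d}=\sum_{j\ge0}\alpha_jz^j$ and $(1-z)^d=\sum_{j\ge0}\pi_jz^j$, with $\pi_j=0$ for $j<0$. For $w\in V$ let $u_s(w)=\sum_{j\ge0}\alpha_jw_{s+j}$. Then $u_s=0$ for $s>N$, and
$$\sum_{s\in\mathbb Z}u_s(w)^2=\|w\|_{H_1}^2,\qquad w_t=\sum_{s\ge t}\pi_{s-t}\,u_s(w).$$
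These identities hold for every finitely supported $w$. Define
$$R_k(w)=\|w\|_{H_0}^2+\sum_{s>k}u_s(w)^2 .$$
For $s>k$ we have $u_s(w)=u_s(w1_{>k})$, so the last sum is at most $\|w1_{>k}\|_{H_1}^2$. Also $\|w\|_{H_0}\le\|w1_{\le k}\|_{H_0}+2\|w1_{>k}\|_{H_1}$. By (3),
$$R_k\le C\sigma_k^2. \tag{6}$$

Let $\chi_s=\operatorname{tr}(u_s^2/R_{s-1})$. Since $R_{s-1}-R_s=u_s^2$ has rank at most one, $\det R_s=(1-\chi_s)\det R_{s-1}$. Hence $\chi_s\le\log\det R_{s-1}-\log\det R_s$. Moreover $R_N=\Gamma_{H_0}$ and $R_0\le5\Gamma_{H_1}$. Lemma 3.2 now gives
$$\sum_{s\ge1}\chi_s\le\log\frac{\det R_0}{\det R_N}\le n\log5+\Delta n\Big(2\log\frac Nn+C\Big)\le\frac{CN}{\rho_{N,n}} . \tag{7}$$

*Step 2: the effect of moving the change.* We claim that, for integers $g\ge1$ and $g'\ge2g$,
$$\operatorname{tr}(q_{k,g}/R_k)\le C\sum_{k<s\le k+g'}\chi_s+C(g/g')^{2H_1}. \tag{8}$$
Let $I=(k,k+g]$ and decompose
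$$w1_I=w'1_I+\sum_{s>k+g'}u_s(w)\,\phi_s,$$
where
$$w'_t=\sum_{k<s\le k+g'}\pi_{s-t}\,u_s(w),\qquad\phi_s(t)=\pi_{s-t}1_I(t).$$

By Lemma 3.1(a),
$$\|w'1_I\|_{H_1}^2\le C\|w'\|_{H_1}^2=C\sum_{k<s\le k+g'}u_s(w)^2 .$$
For $s>k$ we have $R_k\ge R_{s-1}$, so $\operatorname{tr}(u_s^2/R_k)\le\chi_s$. This accounts for the first term of (8).

For $j\ge1$, the numbers $\pi_j=\prod_{i\le j}(1-(1+d)/i)$ have constant sign and decreasing modulus, and $|\pi_j|\le Cj^{-1-d}$. If $t\in I$ and $s>k+g'$, then $s-t\ge(s-k)/2$. Lemma 3.1(b) therefore gives
$$\sum_{s>k+g'}\|\phi_s\|_{H_1}^2\le Cg^{2H_1}\sum_{j>g'}j^{-1-2H_1}\le C(g/g')^{2H_1}.$$
The left side is the squared Hilbert–Schmidt norm of $(x_s)\mapsto\sum x_s\phi_s$. The map $w\mapsto(u_s(w))_{s>k+g'}$ is a contraction from $(V,R_k)$ to $\ell^2$, so composing with it does not increase that norm. This proves (8).

*Step 3: conclusion.* We may assume that $h$ is an integer and that $x:=h/\rho_{N,n}\le1$. Take $J=\lceil x^{-1/3}\rceil$ and $g'=4J^2h$. By (4), (6), (8) and (7),
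$$\frac1N\sum_{0<k<N}\max_{g\le2Jh}d_{TV}(P_k,P_{k+g})^2\le\frac{Cg'}{\rho_{N,n}}+CJ^{-2H_1}\le C\big(x^{1/3}+x^{2\delta/3}\big).$$
Also $2Jh/N\le4x^{2/3}$, because $\rho_{N,n}\le N$. Since $\delta\le1/2$, (5) and Jensen's inequality give $p_N(\widehat k,h)\le Cx^{\delta/3}$. ∎

### 3.3. Proof of Proposition 1.2

By reversing time we may assume $H_0<H_1$. Put $k=k_1$, $a=N/n$ and $\mu=\Delta\log a/(4a)$, so that $1/\mu\sim4\rho_{N,n}=o(N)$. Observe
$$Y_p=\mu^{H_1}\sum_{pa<t\le N}e^{-\mu(t-pa)}X_t,\qquad0\le p<n .$$

Apply Lemma 3.1(b)–(d) on blocks of length $1/\mu$. The Gaussian variable $\xi=\mu^{H_1}\sum_{t>k}e^{-\mu(t-k)}X_t$ has standard deviation in $[c,C]$ for large $N$. The part of $Y_p$ coming from $t\le k$ has standard deviation at most $C\mu^\Delta$. A Gaussian union bound and $a\ge N^\varepsilon$ give, uniformly in $p\le k/a$,
$$Y_p=e^{-\mu(k-pa)}\xi+o_P(a^{-\Delta/2}).$$

Let $\widehat p$ be the first index with $|Y_p|\ge a^{-\Delta/2}$. For $p=[k/a]$ the exponential factor is at least $a^{-\Delta/4}$, so $\widehat p\le k/a$ with probability tending to $1$. The estimator $\widehat k=\widehat pa-\mu^{-1}\log|Y_{\widehat p}|$ then satisfies $\mu(\widehat k-k)=-\log|\xi|+o_P(1)$. ∎

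### 3.4. A first, rough localization

Let Assumption C and (1) hold. Put $Q=\lceil\log N\rceil$ and $T=N/Q$, and let $q_j$ be an integer nearest to $k_j/T$. Call $q\in[1,Q-1]$ *regular* if it is none of $q_1,\dots,q_m$. Then $qT$ is at distance at least $T/2$ from every $k_j$.

Suppose that statistics $W_q$ are available with the following property.

**(P)** For regular $q$ with $k_j<qT\le k_{j+1}$, $W_q$ is a centered Gaussian variable with standard deviation in $[ca^{H_j},Ca^{H_j}]$, plus an error that is $o_P(1)$ uniformly in $q$.

Set $\widehat H_q=\log|W_q|/\log a$, and mark $q$ if $|\widehat H_{q+1}-\widehat H_q|>(\log a)^{-1/2}$. Let $\widehat m$ be the number of maximal runs of marked indices. For a run starting at $q$, put $q^-=q-1$, $q^+=q+2$ and $\widehat H^\pm=\widehat H_{q^\pm}$. Here and below, estimators take an arbitrary value where they are undefined.

**Lemma 3.4.** *With probability tending to $1$, $\widehat m=m$ and the $j$-th run satisfies $q^-\in\{q_j-2,q_j-1\}$ and $q^+\in\{q_j+1,q_j+2\}$. For this run, $\widehat H^-\to H_{j-1}$ and $\widehat H^+\to H_j$ in probability.*

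*Proof.* A centered Gaussian variable $\xi$ with standard deviation in $[c,C]$ satisfies $\mathbb P(|\log|\xi||>y)\le Ce^{-y}$. Also $Qe^{-\sqrt{\log a}/3}\to0$. So, with probability tending to $1$, every regular $\widehat H_q$ is within $\frac12(\log a)^{-1/2}$ of the exponent of its segment. On this event only the indices $q_j-1$ and $q_j$ can be marked. For large $N$ at least one of them is marked, because $\Delta_j>0$. ∎

### 3.5. Proof of Theorem 1.3

*Step 1: band-limited functions with a steep edge.* For $\mathcal F_N$ take $\Omega=[1,3]$. Let $\varphi$ be an even $C^\infty$ probability density supported in $[-\beta,\beta]$, and set
$$\Theta(y)=\int\varphi(\xi)\cos(\xi\sqrt y)\,d\xi,\qquad G_L(x)=\cos(\nu x)\,\Theta(x^2+Lx)\quad(L\ge0).$$
The function $\Theta$ is entire, with $|\Theta(y)|\le e^{\beta\sqrt{|y|}}$. On $[0,\infty)$, both $\Theta$ and $\Theta'$ decay faster than any power. For $y\ge0$, $\Theta(-y)$ is increasing and at least $1+cy$.

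Since $|\Theta(z^2+Lz)|\le e^{\beta(|z|+L/2)}$, the Paley–Wiener theorem shows that $G_L$ is a Schwartz function with spectrum in $\Omega\cup(-\Omega)$.

Let $L\ge1$. For $x\ge0$ we have $x^2+Lx\ge Lx$ and $(2x+L)/L\le2(1+Lx)$. Hence
$$|G_L(x)|+L^{-1}|G_L'(x)|\le C(1+Lx)^{-3}\qquad(x\ge0). \tag{9}$$
The same bound holds at the point $-L-x$, because $x^2+Lx$ is symmetric about $-L/2$. On $[-L,0]$, the function $\Theta(x^2+Lx)$ is unimodal and at most $e^{\beta L/2}$. So
$$\sup_{[-L,0]}|G_L|+\int_{-L}^0|G_L'|\le CLe^{\beta L/2}. \tag{10}$$
Finally, $x^2+Lx\ge x^2/2$ when $|x|\ge2L$. Thus, for every $s>0$,
$$|G_L(x)|\le C_sN^2(1+|x|)^{-s}\qquad\big(x\in\mathbb R,\ 0\le L\le2\beta^{-1}\log N\big). \tag{11}$$

*Step 2: synthesis from the data.* For $L$ as in (11) and $u\in[T,N-T]$, put
$$S_L(u)=\sum_{t=1}^NG_L\Big(\frac{t-u}a\Big)X_t .$$
We construct a linear function $\widetilde S_L(u)$ of the data such that, for large $N$ and all such $L$ and $u$,
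$$|\widetilde S_L(u)-S_L(u)|\le N^{-5}\sum_t|Z_t|=o_P(1). \tag{12}$$

Consider first the stationary case. For $\mathcal W_N$, expand $G_L(\cdot-u/a)$ by (2) and keep the observed indices. By (11), the coefficient of index $(i,p)$ is at most $C_sN^2(1+|r_ip-u/a|)^{-s}$. The omitted indices satisfy $|r_ip-u/a|\ge T/a-r_\ell\ge N^{\varepsilon/2}$. Taking $s$ large gives (12).

For $\mathcal F_N$, use the weights $\sum_{j\in\mathbb Z}G_L((t-u+jN)/a)$. By Poisson's formula they form a trigonometric polynomial in $t$ whose frequencies are, up to sign, observed ones. The terms $j\ne0$ are negligible by (11).

In the integrated case, put $x_t=(t-u)/a$. Summation by parts gives
$$S_L(u)=\sum_{t=1}^N\big[G_L(x_t)-G_L(x_t+1/a)\big]Z_t+G_L(x_{N+1})Z_N .$$
The last term is negligible. The function $G_L-G_L(\cdot+1/a)$ has spectrum in $\Omega\cup(-\Omega)$ and satisfies (11), so the same construction applies.

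*Step 3: the estimator.* The function $G_0$ is a fixed Schwartz function with $G_0(0)=1$. By (11), (12) and Lemma 3.1(b)–(d), the statistics $W_q=\widetilde S_0(qT)$ have property (P). Apply Lemma 3.4.

For a run with $\widehat H^-<\widehat H^+$, let $L$ be the largest power of $2$ not exceeding $\beta^{-1}(\widehat H^+-\widehat H^-)\log a$. Put $h=a/L$ and
$$\widehat k=\min\big\{u\in h\mathbb Z\cap[q^-T,q^+T]:\ |\widetilde S_L(u)|>h^{\widehat H^+}\big\}.$$
If $\widehat H^->\widehat H^+$, use the mirror image of this rule, with $G_L(-x)$ and a scan from the right. By symmetry it suffices to treat a change $k=k_j$ with $H:=H_{j-1}<H':=H_j$. Write $\Delta=H'-H$.

*Step 4: the error.* With probability tending to $1$, $L$ lies between $0.4\,\beta^{-1}\Delta\log a$ and $1.1\,\beta^{-1}\Delta\log a$. This range contains at most two powers of $2$. By a union bound we may treat $L$ as deterministic.

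For $u\in h\mathbb Z$ with $|u-k|\le3T$, let $U(u)$ and $U'(u)$ be the parts of $S_L(u)$ coming from $(k_{j-1},k]$ and $(k,k_{j+1}]$. Each is a centered Gaussian variable. By (11) and (12), $\widetilde S_L(u)=U(u)+U'(u)+o_P(1)$ uniformly in $u$. Fix $K\ge2$. We need four estimates.

*The threshold.* We have
$$h^{\widehat H^+-H'}=\big(|W_{q^+}|/a^{H'}\big)^{\log h/\log a}.$$
The exponent lies in $[0,1]$, and $q^+$ takes one of two deterministic values. So $h^{\widehat H^+-H'}\in[K^{-1/2},K^{1/2}]$, except with probability $CK^{-1/2}+o(1)$.

*The left piece is negligible.* Apply Lemma 3.1(b) to the interval $[u-La,u]$ using (10), and to consecutive blocks of length $h$ on both sides of it using (9). For large $N$,
$$\operatorname{sd}U(u)\le CL^3e^{\beta L/2}h^H\le CL^4a^{-0.45\Delta}h^{H'}\le a^{-\Delta/3}h^{H'}.$$
There are at most $N$ values of $u$. Hence $\max_u|U(u)|=o_P(h^{H'})$.

*No early crossing.* If $u=k-yh$ with $y\ge0$, then $U'(u)$ only involves $G_L$ on $[y/L,\infty)$. By (9) and Lemma 3.1(b), $\operatorname{sd}U'(u)\le C(1+y)^{-2}h^{H'}$. Markov's inequality gives
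$$\mathbb P\Big(\max_{u\le k-Kh}|U'(u)|>\tfrac12K^{-1/2}h^{H'}\Big)\le CK^{1/2}\sum_{i\ge0}(K+i)^{-2}\le CK^{-1/2}.$$

*A crossing soon after $k$.* Let $u^*$ be the grid point in $[k+Kh,k+(K+1)h)$. For $k<t\le k+h$, the number $x=(t-u^*)/a$ lies in $[-(K+1)/L,-(K-1)/L]$. For large $N$ this gives
$$G_L(x)\ge\tfrac12\Theta\big(-(K-1)/2\big)\ge cK .$$
By Lemma 3.1(c), the weights $w$ of $U'(u^*)$ satisfy $\|w\|_{H'}\ge cKh^{H'}$. On the other hand, $|w|_{\mathbb Z}$ stays bounded for fixed $K$, by (9) and because $|G_L|+L^{-1}|G_L'|$ stays bounded on $[-(K+1)/L,0]$. Since $h\to\infty$, Lemma 3.1(d) gives $\operatorname{sd}U'(u^*)\ge cKh^{H'}$ for large $N$. Therefore
$$\mathbb P\big(|U'(u^*)|\le2K^{1/2}h^{H'}\big)\le CK^{-1/2}.$$

Outside these exceptional events, the threshold is crossed at $u^*$ and at no $u\le k-Kh$. Thus
$$|\widehat k-k|\le(K+1)h\le\frac{CKa}{\Delta\log a}$$
with probability at least $1-CK^{-1/2}-o(1)$. Only the law of each separate piece was used. Rescaling $K$ completes the proof. ∎

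### 3.6. Proof of Theorem 1.4

*(i)* Put $b=r_1a$. In the stationary case let $Y_p=b^{1/2}e_Z(b,bp)$. In the integrated case let
$$Y_p=b^{-1/2}\big(e_Z(b,b(p+1))-e_Z(b,bp)\big).$$
Away from the ends of the sample, the latter equals $b^{-1}\sum_t\psi(t/b-p)(Z_{t+b}-Z_t)$.

In both cases $Y_p=\sum_tv_{t-bp}X_t$ away from the ends. Here $v$ is supported in $[-Ca,Ca]$, $|v|_{\mathbb Z}\le C$, and $v_t=\Psi(t/b)+O(1/a)$, where $\Psi(x)$ is $\psi(x)$ or $\int_{x-1}^x\psi$, respectively. Under CS, $\Psi$ has a nonzero integral over some interval. By Lemma 3.1(b)–(d), $\operatorname{sd}Y_p\asymp a^{H_j}$ whenever the window of $Y_p$ lies inside the $j$-th segment. In particular, $W_q=Y_{[qT/b]}$ has property (P).

For a run with $\widehat H^-<\widehat H^+$, let $\widehat k=bp$, where $p$ is the first index such that
$$p\ge q^-T/b\qquad\text{and}\qquad|Y_p|>a^{(\widehat H^-+\widehat H^+)/2}.$$
Use the mirror rule otherwise. The threshold equals $a^{(H_{j-1}+H_j)/2+o_P(1)}$. With probability tending to $1$, no window inside the left segment exceeds it, by a Gaussian union bound, while the first window inside the right segment does. Hence $|\widehat k-k_j|\le Ca$.

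*(ii)* Assume $H_0\le H_1$; the other case is symmetric. Let $V$ be the span of the weights that $\mathcal W_N$ puts on $X$, and let $r$ be a common multiple of the $r_i$. Let $\mathcal U$ be the span of the restrictions to $(0,r)$ of all the functions $\psi(\cdot/r_i-p)$. It has finite dimension, because $\psi$ has compact support.

Fix $z\in r\mathbb Z$ such that the cell $(za,(z+r)a)$ lies in $[0,N]$. On this cell, every $w\in V$ has the following form, for some $v\in\mathcal U$ and $c_0\in\mathbb R$.

- In the stationary case, $w_t=v(t/a-z)$. Put $\phi=v$ and $c_0=0$.
- In the integrated case, $w_t=c_0+a^{-1}\sum_{t\le s<(z+r)a}v(s/a-z)$. Put $\phi(x)=c_0+\int_x^rv$.

The functions $\phi$ lie in a finite-dimensional space $\mathcal U'$ that depends on neither $N$ nor $z$.

Let $[\phi]_x$ be the sum of $|c_0|$, the supremum of $|v|$ on $(x,r)$, and the variation of $v$ on $(x,r)$. By one-sided continuity, $[\phi]_x=0$ if and only if $\phi=0$ almost everywhere on $(x,r)$. If $(y,y')\subset(x,r)$ and $I=\{t:y<t/a-z<y'\}$, comparison of sums with integrals gives
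$$|w|_I\le C[\phi]_x,\qquad\Big|\frac1a\sum_Iw_t-\int_y^{y'}\phi\Big|\le\frac Ca[\phi]_x . \tag{13}$$

The kernel of $[\cdot]_x$ in $\mathcal U'$ increases with $x$. It is therefore locally constant outside a finite set $E$. Fix $[x_0,x_1]\subset(0,r)\setminus E$; constants may now depend on this interval. The seminorms
$$[\phi]_{x_0}\qquad\text{and}\qquad\sup_{x_1\le y<y'\le r}\Big|\int_y^{y'}\phi\Big|$$
have the same kernel in $\mathcal U'$, so they are equivalent.

Let $k/a-z\in[x_0,x_1]$. For large $a$ the error term in (13) can be absorbed. Lemma 3.1(c) and (3) then give
$$[\phi]_{x_0}\le Ca^{-H_1}\|w1_{>k}\|_{H_1}\le Ca^{-H_1}\sigma_k(w).$$
For $g<(r-x_1)a$, Lemma 3.1(b) and (13) yield $q_{k,g}\le C(g/a)^{2H_1}\sigma_k^2$. The form $q_{k,g}$ has rank at most $\dim\mathcal U'$. By (4),
$$d_{TV}(P_k,P_{k+g})\le C(g/a)^{H_1}.$$

Given $\eta'>0$, finitely many intervals $[x_0,x_1]$ cover all but a fraction $\eta'$ of $(0,r)$. The last bound thus holds, with one constant $C_{\eta'}$, for all but a fraction $\eta'+o(1)$ of the positions $k$. Apply (5) with $h=\lceil xa\rceil$. For fixed $J$ and $\eta'$, and for $x$ small enough,
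$$\limsup_{N\to\infty}\ \sup_{\widehat k}\,p_N(\widehat k,xa)\le\frac1J+\eta'+C_{\eta'}(2Jx)^{H_1}.$$
Let $x\to0$, and then $J\to\infty$ and $\eta'\to0$. ∎

### 3.7. Proof of Corollaries 2.1 and 2.2

The stated rates are attainable by Theorems 1.4(i) and 1.3.

For the converses, put $h_N=a_N$ under CS, and $h_N=a_N/\log N$ otherwise. Suppose that $v_N$ is attainable and that $v_N\ge cN/h_N$ along a subsequence. Taking $\eta=1/4$, we get $\liminf p_N(\widehat k,xh_N)\ge1/2$ along that subsequence, for every $x>0$. For small $x$ this contradicts Theorem 1.4(ii) in the first case and Theorem 1.1 in the second. ∎
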